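# When Does an $(\alpha_D,\alpha_G)$-GAN Minimize a Squared Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an ideal discriminator, the vanilla GAN minimizes the square of a Hilbert space distance. We ask how much of this geometry survives when the two players use different losses, and when the discriminator has limited capacity. For the $(\alpha_D,\alpha_G)$-GANs of Welfert, Otstot, Kurri and Sankar, we determine exactly when the generator's divergence is a squared metric and exactly when that metric is Hilbertian. Apart from one isolated arc, the Hilbertian pairs are those with $1/2\le\alpha_D\le\alpha_G$. The metric region is strictly larger. For limited capacity, the same authors asked whether the $\alpha$-loss neural net divergence is a semi-metric for $\alpha<\infty$. We show that no power of it is. However, its power $\min\{\alpha,1/2\}$ is a semi-metric for every class of logits closed under monotone contractions. In particular, the vanilla GAN with Lipschitz logits minimizes a squared metric.

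## I. Introduction

A generative adversarial network (GAN) [1] fits a generated distribution $P_{G_\theta}$ to a real distribution $P_r$ by making a generator G compete with a discriminator D. The $\alpha$-GAN of Kurri *et al.* [2] scores a discriminator $D_\omega:\mathcal X\to[0,1]$ by

$$V_\alpha(\theta,\omega)=\frac{\alpha}{\alpha-1}\Big(\mathbb E_{P_r}\big[D_\omega^{1-1/\alpha}\big]+\mathbb E_{P_{G_\theta}}\big[(1-D_\omega)^{1-1/\alpha}\big]-2\Big).$$

The limit $\alpha=1$ is the vanilla GAN. In the $(\alpha_D,\alpha_G)$-GAN of Welfert *et al.* [3], [4], D maximizes $V_{\alpha_D}$ and G minimizes $V_{\alpha_G}$. The optimal unrestricted discriminator is $p_r^{\alpha_D}/(p_r^{\alpha_D}+p_{G_\theta}^{\alpha_D})$. Against it, G minimizes the symmetric functional $D_{f_{\alpha_D,\alpha_G}}(P\|Q)=\int q\,f_{\alpha_D,\alpha_G}(p/q)$, where

$$f_{\alpha_D,\alpha_G}(u)=\frac{\alpha_G}{\alpha_G-1}\left(\frac{u^{\alpha_D(1-1/\alpha_G)+1}+1}{(u^{\alpha_D}+1)^{1-1/\alpha_G}}-2^{1/\alpha_G}\right).$$

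Conditions for this function to be convex are given in [3]. Convexity does not tell us whether the objective obeys a triangle inequality.

When $\alpha_D=\alpha_G=\alpha$, the functional is the Arimoto divergence, whose geometry is well understood. Endres and Schindelin [5] proved that the Jensen–Shannon divergence ($\alpha=1$) is a squared metric. Österreicher and Vajda [6] proved that the Arimoto divergence to the power $\min\{\alpha,1/2\}$ is a metric. A general sufficient criterion is due to Kafka *et al.* [7], and power means of other orders are treated in [8], [9]. Hilbert space embeddings were obtained by Fuglede and Topsøe [10], Fuglede [11], and Hein and Bousquet [12]. The families in [6] and [8]–[12] are differences of two power means or limits of such differences. They do not cover the general dual-objective divergence.

Less is known for a restricted discriminator. Lipschitz constraints lead to hybrids of divergences and transport distances [13], [14]. Kunkel and Trabs [15] bound the Lipschitz vanilla GAN objective between multiples of $\min\{W_1,W_1^2\}$ and $W_1$, where $W_1$ is the Wasserstein distance. Such a comparison does not give a triangle inequality. The neural net divergence is shown in [3] to be a semi-metric for $\alpha=\infty$, as required by the minimax lower bound there, and the case $\alpha<\infty$ is left open.

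Our contributions are as follows.

- We find all pairs $(\alpha_D,\alpha_G)$ for which $D_{f_{\alpha_D,\alpha_G}}$ is a squared metric. Convexity of $f_{\alpha_D,\alpha_G}$ is neither necessary nor sufficient.
- We find all pairs for which this metric embeds isometrically in a Hilbert space.
- We answer the question of [3] in the negative, for every finite $\alpha$ and every depth.
- We extend the theorems of [5], [6] from the unrestricted discriminator to every class of logits closed under monotone contractions, with no loss in the exponent or the constant.

## II. Main Results

Write a discriminator as $\sigma\circ g$, where $\sigma(t)=1/(1+e^{-t})$ and $g$ is the logit. Define

$$h_\alpha(t)=\frac{(2\sigma(t))^{1-1/\alpha}-1}{1-1/\alpha},\qquad \bar V_\alpha(P,Q;g)=\mathbb E_P[h_\alpha(g)]+\mathbb E_Q[h_\alpha(-g)],$$

with $h_1(t)=\log(2\sigma(t))$. Thus $\bar V_\alpha$ is a positive multiple of $V_\alpha$, shifted to vanish at $g=0$. The function $h_\alpha$ is strictly increasing and bounded above, with $h_\alpha(0)=0$ and

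$$h_\alpha'(-t)=e^{t/\alpha}h_\alpha'(t).\tag{1}$$

As in [3], a *semi-metric* satisfies the metric axioms except that distinct points may be at distance zero. A metric is *Hilbertian* if it embeds isometrically in a Hilbert space.

### A. Unrestricted Discriminator

Let $\mathcal X$ be a Borel subset of $\mathbb R^d$ with at least two points. Let $\alpha_D\in(0,\infty)$ and $\alpha_G\in(0,\infty]$. We omit $\alpha_D=\infty$, which gives total variation if $\alpha_G=\infty$ and an objective taking negative values otherwise.

The optimal logit is $\alpha_D\log(p/q)$, so

$$\Delta(P,Q):=2^{1-1/\alpha_G}D_{f_{\alpha_D,\alpha_G}}(P\|Q)=\int\phi(p,q),$$

where

$$\phi(p,q)=p\,h_{\alpha_G}\Big(\alpha_D\log\frac pq\Big)+q\,h_{\alpha_G}\Big(\alpha_D\log\frac qp\Big).\tag{2}$$

As usual for $f$-divergences, $\phi$ is defined by its limit when $pq=0$.

Put $r=\alpha_D/\alpha_G$ and

$$K=(2-r)(1-r)^2-(4-3r)\,\alpha_D\,(2\alpha_D-r).$$

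Our classification uses three sets of pairs:

$$\begin{aligned}
R_{\rm M}&=\Big\{\alpha_D\ge\tfrac12,\ \ \alpha_G\ge\tfrac{2\alpha_D}{2\alpha_D+1},\ \ K\le0\Big\},\\
R_{\rm H}&=\big\{\tfrac12\le\alpha_D\le\alpha_G\big\},\\
R_0&=\Big\{\tfrac12\le\alpha_D<1,\ \ \alpha_G=\tfrac{\alpha_D}{\alpha_D+1}\Big\}.
\end{aligned}$$

**Theorem 1.** *The function $\sqrt\Delta$ is a metric on the probability distributions on $\mathcal X$ if and only if $(\alpha_D,\alpha_G)\in R_{\rm M}\cup R_0$.*

*Proof sketch.* Likelihood ratios near one force $K\le0$, and extreme likelihood ratios force the other two conditions. For the converse, we show that $\phi(p,q)/(\sqrt p-\sqrt q)^2$ is nonincreasing in $|\log(p/q)|$. This reduces to the nonnegativity of a sum of five hyperbolic sines, whose Taylor coefficients we control with Descartes' rule of signs. The arc $R_0$ appears because there $\Delta$ is a positive multiple of an Arimoto divergence. Appendix A gives the full proof.

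**Theorem 2.** *The function $\sqrt\Delta$ is a Hilbertian metric if and only if $(\alpha_D,\alpha_G)\in R_{\rm H}\cup R_0$.*

*Proof sketch.* As in Fuglede's work on homogeneous kernels [11], the question is whether a certain Fourier transform is nonnegative. Here the transform is the real part of an expression in two gamma functions. Its phase stays in $(-\pi/2,\pi/2)$ when $\alpha_D\le\alpha_G$ and leaves that interval otherwise. See Appendix B.

The single-objective GANs with $\alpha>1/2$ therefore lie on the boundary of the Hilbertian region. Raising $\alpha_G$ by any amount preserves the embedding. Lowering it slightly destroys the embedding but preserves the triangle inequality.

### B. Limited Capacity

We now take $\alpha_D=\alpha_G=\alpha<\infty$. For a nonempty class $\mathcal F$ of bounded measurable logits, let

$$d^\alpha_{\mathcal F}(P,Q)=\sup_{g\in\mathcal F}\bar V_\alpha(P,Q;g).$$

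The class $\mathcal F_{nn}$ of [3] consists of networks on a Euclidean ball centered at the origin. They have a fixed architecture, no biases, positively homogeneous Lipschitz activations, and norm-bounded weights. Up to a positive factor, $d^\alpha_{\mathcal F_{nn}}$ is the quantity $d^{\ell_\alpha}_{\mathcal F_{nn}}$ of [3, Appendix D].

**Theorem 3.** *Let $\alpha\in(0,\infty)$ and suppose $\mathcal F_{nn}\ne\{0\}$. For every $C>0$ there are distributions $P_1,P_2,P_3$ with*

$$d^\alpha_{\mathcal F_{nn}}(P_1,P_2)=0,\qquad d^\alpha_{\mathcal F_{nn}}(P_1,P_3)>C\,d^\alpha_{\mathcal F_{nn}}(P_2,P_3).$$

*Hence no positive power of $d^\alpha_{\mathcal F_{nn}}$ satisfies the triangle inequality, even up to a constant factor.*

The proof, in Appendix C, uses the fact that these networks are linear along rays. Allowing the discriminator to reshape its scalar output removes the obstruction.

Let $\mathcal T$ be the set of monotone (nondecreasing or nonincreasing) 1-Lipschitz maps $\tau:\mathbb R\to\mathbb R$ with $\tau(0)=0$. These are the monotone normal contractions familiar from Dirichlet forms. Call $\mathcal F$ *contraction-closed* if $\tau\circ g\in\mathcal F$ whenever $g\in\mathcal F$ and $\tau\in\mathcal T$.

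Examples are the bounded $L$-Lipschitz functions, with or without a common bound, and Hölder balls of order at most one. Another is $\{\tau\circ g:\tau\in\mathcal T,\ g\in\mathcal G\}$ for any class $\mathcal G$ of bounded networks. Convexity of the class is not required.

**Theorem 4.** *Let $\alpha\in(0,\infty)$ and $\kappa=\min\{\alpha,1/2\}$. If $\mathcal F$ is contraction-closed, then $(d^\alpha_{\mathcal F})^\kappa$ is a semi-metric. It is a metric if the expectations of the functions in $\mathcal F$ determine a distribution. No larger exponent works for all contraction-closed classes.*

*Proof sketch.* Given a logit $g$ for the pair $(P_1,P_3)$, we split it into a logit $\tau_1\circ g$ for $(P_1,P_2)$ and a logit $\tau_2\circ g$ for $(P_2,P_3)$. We arrange that their weighted contributions under $P_2$ have a nonnegative sum at every point. A suitable splitting follows by duality from the unrestricted triangle inequality. The main step is to choose it with $\tau_1,\tau_2\in\mathcal T$, which takes different constructions on the two sides of $\alpha=1/2$. See Appendix D.

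Chaining test functions in this way is in the spirit of the dual description of the Hellinger–Kantorovich distance [16].

Theorem 4 gives a direct bound on estimation error. Let $\mathsf d=(d^\alpha_{\mathcal F})^\kappa$, and let $\hat\theta$ minimize the objective $d^\alpha_{\mathcal F}(\hat P_r,\hat P_{G_\theta})$ between the empirical distributions. Four applications of the triangle inequality yield

$$\mathsf d(P_r,P_{G_{\hat\theta}})-\inf_\theta \mathsf d(P_r,P_{G_\theta})\le2\,\mathsf d(P_r,\hat P_r)+2\sup_\theta \mathsf d(P_{G_\theta},\hat P_{G_\theta}).$$

## III. Illustration of Results

### A. Tuning the Losses

Suppose D uses log-loss, so $\alpha_D=1$. Then $K=(2-r)(r^2+r-3)$. The generator minimizes a squared metric exactly when

$$\alpha_G\ge\frac{1+\sqrt{13}}6\approx0.768,$$

and the metric is Hilbertian exactly when $\alpha_G\ge1$.

Suppose instead that $\alpha_G=1$. Then $K=2\alpha_D^3-5\alpha_D+2$. The metric range is $1/2\le\alpha_D\le\alpha^*$, where $\alpha^*\approx1.32$ is the largest root of this cubic.

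The table compares our classification with the convexity analysis in [3, Appendix A].

| $(\alpha_D,\alpha_G)$ | $f_{\alpha_D,\alpha_G}$ convex | $\sqrt\Delta$ a metric | Hilbertian |
|---|---|---|---|
| $(0.3,\,1)$ | yes | no | no |
| $(0.5,\,1)$ | yes | yes | yes |
| $(1,\,0.7)$ | yes | no | no |
| $(1,\,0.9)$ | yes | yes | no |
| $(2,\,\infty)$ | no | yes | yes |

The $(0.3,1)$-GAN trains well on the 2D ring in [3], so a squared-metric objective is not a prerequisite for stable training.

### B. Splitting a Discriminator

For $\alpha=1$ and $\lambda\in(0,1)$, the construction in Appendix D splits $D$ into the discriminators $D_1,D_2$ given by

$$2D_1=(2D)^\lambda,\qquad 2(1-D_2)=\big(2(1-D)\big)^{1-\lambda}.$$

If the logit of $D$ is $L$-Lipschitz, so are the logits of $D_1$ and $D_2$.

For $\alpha=1/2$, the construction gives $\tau_2(t)=\log(\lambda+(1-\lambda)e^t)$ and $\tau_1(t)=t-\tau_2(t)$. Take any class $\mathcal G$ of bounded logits, put $A_u=1-u+ue^g$, and consider

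$$\{\log(A_v/A_u):g\in\mathcal G,\ u,v\in[0,1]\}.$$

This class contains $\mathcal G$ and $0$, and is closed under negation. The logit $\log(A_v/A_u)$ splits into $\log(A_v/A_z)$ and $\log(A_z/A_u)$, where $z=\lambda u+(1-\lambda)v$. The proof of Theorem 4 therefore applies. For the Hellinger GAN, two extra scalar parameters turn the objective of any such class into a squared semi-metric.

## IV. Concluding Remarks

We have classified the saturating $(\alpha_D,\alpha_G)$-GAN divergences that are squared metrics or squared Hilbertian metrics. For equal losses, the triangle inequality fails for the networks of [3], but holds at any capacity once the logits are closed under monotone contractions. Our limited-capacity results do not cover $\alpha_D\ne\alpha_G$, where the generator's objective is no longer a supremum. We also leave open which exponents below $1/2$ give metrics outside $R_{\rm M}\cup R_0$.

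## Appendix A: Proof of Theorem 1

In Appendices A and B, write

$$a=\alpha_D,\qquad c=1-1/\alpha_G,\qquad\gamma=ac=a-r,\qquad\beta=1+\gamma,\qquad h=h_{\alpha_G}.$$

Then $R_{\rm M}=\{a\ge1/2,\ \beta\ge1/2,\ K\le0\}$. Formulas with $c$ in a denominator are read as limits at $c=0$.

With $s=\frac12\log(p/q)$, equation (2) becomes

$$\phi(p,q)=2\sqrt{pq}\,\psi(s)=(\sqrt p-\sqrt q)^2\rho(s),$$

where $\psi$ and $\rho$ are the even functions given by

$$F(s)=\frac{\cosh\beta s}{\cosh^c as},\qquad\psi(s)=\frac{F(s)-\cosh s}{c},\qquad\rho(s)=\frac{\psi(s)}{\cosh s-1}.\tag{3}$$

**Step 1: Reduction to $\phi$.** For the two-point distributions $(\epsilon p,1-\epsilon p)$ and $(\epsilon q,1-\epsilon q)$ with $p,q>0$,

$$\Delta=\epsilon\,\phi(p,q)+O(\epsilon^2).\tag{4}$$

So nonnegativity, and the triangle inequality for any fixed power, pass from $\Delta$ to $\phi$ on $(0,\infty)$.

Conversely, if $\beta>0$, then $\phi$ is continuous on $[0,\infty)^2$ and $\phi(1,0)=\rho_\infty:=h(\infty)>0$. In that case, if $\sqrt\phi$ is a metric on $(0,\infty)$, then $\sqrt\Delta$ is a metric by Minkowski's inequality.

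**Step 2: Necessity when $\beta\ne0$.** Suppose $\sqrt\Delta$ is a metric. As $u\downarrow0$,

$$\phi(1,u^2)=\rho_\infty-(2^c+o(1))u^{2a}+u^2h(2a\log u).\tag{5}$$

The last term is negative. If $\beta<1$, it is asymptotic to $-2^cu^{2\beta}/|c|$. Thus $\beta<0$ contradicts $\phi\ge0$.

Now let $\beta>0$, so that $\rho(s)\to\rho_\infty$ as $s\to\infty$. As in [9, proof of Lemma 6], the triangle inequality for the points $e^{2s},1,e^{-2s}$ gives

$$\rho(2s)\le\rho(s).\tag{6}$$

Iterating gives $\rho\ge\rho_\infty$, and hence $\phi(1,u^2)\ge\rho_\infty(1-2u)$. By (5), this forces $a\ge1/2$ and $\beta\ge1/2$.

Next we expand at zero. Since $\log\cosh x=x^2/2-x^4/12+O(x^6)$,

$$F(s)=1+\frac A2s^2+\frac{3A^2-2B}{24}s^4+O(s^6),\qquad A=\beta^2-a\gamma,\quad B=\beta^4-a^3\gamma.$$

Direct expansion gives $A-1=\gamma(2-r)$ and $3A^2-2B-A=\gamma K$. Therefore

$$\rho(s)=a(2-r)+\frac{aK}{12}s^2+O(s^4).\tag{7}$$

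This also holds at $c=0$, because $\psi$ is jointly analytic in $(s,c)$. Now (6) forces $K\le0$.

**Step 3: On $R_{\rm M}$, $\psi$ is a concave function of $y=\cosh s$.** On $R_{\rm M}$ we have $a\ge r-1/2$ and $2a-r\ge\max\{0,r-1\}$. If $4/3\le r<2$, then $K>0$. If $r\ge2$, then

$$K\ge\big[(3r-4)-(r-2)\big](r-1)^2>0.$$

So $r<4/3$ on $R_{\rm M}$, and $K$ is strictly decreasing in $a$ there for fixed $r$.

Increasing $a$ slightly and then perturbing $r$ shows that every point of $R_{\rm M}$ is a limit of points of the open set

$$a>\tfrac12,\qquad-\tfrac12<\gamma<a,\qquad K<0.$$

Concavity passes to pointwise limits. We may therefore work in this open set and discard finitely many algebraic curves, including $\gamma=0$.

We have $F'=FL$ with $L=\beta\tanh\beta s-\gamma\tanh as$. Hence, for $s>0$,

$$\frac{d^2\psi}{dy^2}=\frac{F\,(L^2+L'-L\coth s)}{c\sinh^2s},$$

where

$$L^2+L'=\beta^2-a\gamma-2\beta\gamma\tanh\beta s\,\tanh as+\gamma(a+\gamma)\tanh^2as.$$

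Put $\nu=2a-2-\gamma$ and $\eta=2+3\gamma-2a\gamma$. Clearing denominators and converting products to sums gives

$$\frac{d^2\psi}{dy^2}=-\frac{a\,N(s)}{4\cosh^{c+2}(as)\,\sinh^3s},\tag{8}$$

where

$$\begin{aligned}\gamma N(s)={}&\sinh((2a+\gamma)s)-(1+\gamma)(1+2\gamma)\sinh((2a-\gamma)s)\\&+\gamma(2a-1)\sinh((2+\gamma)s)+\eta\sinh(\gamma s)+\gamma(1+2\gamma)\sinh(\nu s).\end{aligned}$$

Thus $N(s)=\sum_{j=1}^5b_j\sinh(\mu_js)$, with the following frequencies and signs.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\mu_j$ | $2a+\lvert\gamma\rvert$ | $2+\gamma$ | $2a-\lvert\gamma\rvert$ | $\lvert\gamma\rvert$ | $\lvert\nu\rvert$ |
| sign of $b_j$ | $+$ | $+$ | $-$ | sign of $\eta$ | sign of $\nu$ |

We may assume that the $b_j$ are nonzero and that the $\mu_j$ are positive and distinct. Since $|\gamma|<a$, we have $\mu_4<\mu_3$. The largest frequency is $\mu_1$ or $\mu_2$.

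Let $M(x)=\sum_jb_j\mu_j^x$, so that

$$N(s)=\sum_{n\text{ odd}}M(n)\frac{s^n}{n!}.$$

By (7), $d^2\psi/dy^2\to aK/3$ as $s\to0$. Comparison with (8) gives $M(1)=0$ and $M(3)=-8K>0$. Also $M(x)>0$ for large $x$. It suffices to prove $M(n)\ge0$ for all odd $n>3$.

Suppose that $M(n)<0$ for such an $n$. Then $M$ has at least three zeros in $[1,\infty)$. Descartes' rule for exponential sums [17] states that the number of real zeros of $M$ is at most the number of sign changes of the $b_j$, listed by increasing $\mu_j$. So there are at least three sign changes.

**Case 1: $\nu>0$.** Three sign changes require a second negative coefficient, so $\eta<0$. Since $\eta>0$ for $-1/2<\gamma<0$, we have $\gamma>0$ and $\mu_3=\nu+2$.

If $\nu<\gamma$, then $\mu_5<\mu_4<\mu_3<\min\{\mu_1,\mu_2\}$. The sign pattern is $(+,-,-,+,+)$, which has only two changes.

If $\nu>\gamma$, then $\mu_4$ is the smallest frequency. There are then at most three sign changes, and $M(x)<0$ for very negative $x$. But $M(0)=2/\gamma>0$, so $M$ has a fourth zero. This is a contradiction.

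**Case 2: $\nu<0$.** Here $\mu_4<\mu_3<2a$ and $\mu_5<1+\gamma$, while both $2a$ and $1+\gamma$ are smaller than $\min\{\mu_1,\mu_2\}$. Three sign changes therefore force $\mu_5<\mu_4<\mu_3$ and the pattern $(-,+,-,+,+)$.

**Case 2a: $\gamma<0$.** Since $|\gamma|<1/2$ and $1-a<1/2$,

$$|\gamma|M(0)=(1+2\gamma)^2+1+4\gamma(1-a)>0.$$

Again $M$ has a fourth zero in $(-\infty,0)$, a contradiction.

**Case 2b: $\gamma>0$.** Now $\mu_5<\mu_4$ means $a>1$. As $M(1)=0$,

$$M(n)=\sum_jb_j\mu_j\big(\mu_j^{n-1}-\gamma^{n-1}\big).$$

The fourth term vanishes and the fifth is positive. The polynomial $Z(\mu)=(\mu^{n-1}-\gamma^{n-1})/(\mu^2-\gamma^2)$ is positive and increasing for $\mu>0$. Hence $M(n)\ge Z(\mu_3)\,\Sigma$, where $\Sigma=\sum_{j\le3}b_j\mu_j(\mu_j^2-\gamma^2)$.

Using $a>1$, $0<2a-\gamma<2$ and $0<a-\gamma<1-\gamma/2$, we obtain

$$\begin{aligned}\frac{\gamma\Sigma}{4a}&=(2a+\gamma)(a+\gamma)+\frac{2a-1}a\gamma(2+\gamma)(1+\gamma)-(1+\gamma)(1+2\gamma)(2a-\gamma)(a-\gamma)\\&\ge(1+\gamma)\big[(2+\gamma)(1+\gamma)-(1+2\gamma)(2-\gamma)\big]\\&=3\gamma^2(1+\gamma)>0.\end{aligned}$$

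This contradicts $M(n)<0$. Hence $N\ge0$ on $(0,\infty)$, and (8) gives concavity.

**Step 4: Sufficiency on $R_{\rm M}$.** The function $\rho$ is the slope of the chord of $\psi$ from $y=1$. By Step 3 it is nonincreasing in $|s|$, so $\rho\ge\rho_\infty>0$. We now use the argument of [7]. For $p<q<v$,

$$\sqrt{\phi(p,v)}=\big[(\sqrt v-\sqrt q)+(\sqrt q-\sqrt p)\big]\sqrt{\rho\big(\tfrac12\log\tfrac vp\big)}\le\sqrt{\phi(q,v)}+\sqrt{\phi(p,q)}.$$

For $q\notin[p,v]$, it suffices by homogeneity and symmetry to show that $\phi(1,\cdot)$ decreases on $(0,1)$ and increases on $(1,\infty)$.

If $r\le1$, put $t=-a\log q$. By (1),

$$\partial_q\phi(1,q)=h(-t)-\frac aq\,h'(t)\,(1-q^{1-r}),$$

which has the sign of $q-1$.

If $1<r<4/3$, we use [3, Theorem 1 and Appendix A]. That result states that $f_{\alpha_D,\alpha_G}$ is strictly convex when $a\le1$ and $\beta>0$, and also when $a>1$ and $1\le r<2$. So $\phi(1,\cdot)$ is convex, nonnegative and zero at $1$, which gives the required monotonicity.

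**Step 5: The case $\beta=0$.** This is the curve $\alpha_G=a/(a+1)$. On it, $c=-1/a$ and $F(s)=\cosh^{1/a}(as)$. The diagonal pair $(a,a)$ has the same $F$, with $c=1-1/a$. By (3),

$$\phi_{a,\,a/(a+1)}=(1-a)\,\phi_{a,a}.\tag{9}$$

The function $\phi_{a,a}$ is positive for $p\ne q$, since it is the Arimoto integrand. By Steps 2–4, its square root is a metric exactly when $a\ge1/2$. So (9) gives a squared metric exactly when $1/2\le a<1$. ∎

## Appendix B: Proof of Theorem 2

We use two results of Schoenberg [18]. A metric is Hilbertian if and only if its square is conditionally negative definite (c.n.d.). A symmetric kernel $\phi$ on $[0,\infty)$ vanishing on the diagonal is c.n.d. if and only if $\phi(p,0)+\phi(0,q)-\phi(p,q)$ is positive semidefinite.

By Theorem 1 and (9), it suffices to treat pairs in $R_{\rm M}$. Note that $R_{\rm H}\subset R_{\rm M}$. Indeed, for fixed $r\le1$, $K$ decreases in $a\ge1/2$ and equals $r(1-r)(r-3/2)\le0$ at $a=1/2$.

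By integration in one direction and (4) in the other, $\Delta$ is c.n.d. if and only if $\phi$ is. From (3),

$$\phi(p,0)+\phi(0,q)-\phi(p,q)=\sqrt{pq}\,\big(E(s)+E(-s)\big),$$

where

$$E(s)=2^ce^s\,\frac{1-(1+e^{-2as})^{-c}}c.$$

So we must decide when $E(s)+E(-s)$ is a positive definite function on $\mathbb R$.

Assume first that $a>1/2$ and $\beta>1/2$. Put $\vartheta=1/(2a)\in(0,1)$ and $w=(1+i\xi)/(2a)=\vartheta+iy$. Then $c+\vartheta>0$ and $E$ is integrable. Substituting $x=e^{-2as}$ and integrating by parts gives

$$\begin{aligned}\int_{\mathbb R}E(s)e^{i\xi s}\,ds&=\frac{2^c}{2a}\int_0^\infty x^{-w-1}\,\frac{1-(1+x)^{-c}}c\,dx\\&=\frac{2^c}{2aw}\int_0^\infty\frac{x^{-w}}{(1+x)^{c+1}}\,dx\\&=\frac{2^c}{2a\,\Gamma(1+c)}\cdot\frac{\Gamma(c+w)\Gamma(1-w)}{w}.\end{aligned}\tag{10}$$

The first factor in the last line is positive. By Bochner's theorem, we need the real part of (10) to be nonnegative. By symmetry it is enough to consider $y\ge0$.

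For $x>0$, let $\Lambda(x)=\operatorname{Im}\log\Gamma(x+iy)$, using the analytic branch that is real on the positive axis. Then

$$\Lambda'(x)=\sum_{n\ge0}\frac{y}{(x+n)^2+y^2}\ge0,\qquad\Lambda(x+1)-\Lambda(x)=\arg(x+iy).$$

Expression (10) is nonzero, and its phase is

$$\Theta=\Lambda(c+\vartheta)-\Lambda(1-\vartheta)-\arg w.$$

The two arguments of $\Lambda$ differ by $(c+\vartheta)-(1-\vartheta)=(1-r)/a$.

**Case 1: $r\le1$.** Monotonicity of $\Lambda$ gives $\Theta\ge-\arg w>-\pi/2$. Since $c\le1$ and $\vartheta<1$,

$$\begin{aligned}\Theta&\le\Lambda(1+\vartheta)-\arg w-\Lambda(1-\vartheta)\\&=\Lambda(\vartheta)-\Lambda(1-\vartheta)\le\Lambda(2-\vartheta)-\Lambda(1-\vartheta)<\frac\pi2.\end{aligned}$$

So $\phi$ is c.n.d. The remaining pairs of $R_{\rm H}$ have $a=1/2$. They follow by letting $a\downarrow1/2$ with $r$ fixed, because pointwise limits of c.n.d. kernels are c.n.d.

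**Case 2: $r>1$.** Here $a\ge r-1/2>1/2$, so $0<(r-1)/a<1$. By Stirling's formula, $\Lambda(x)-\Lambda(x')\to\frac\pi2(x-x')$ as $y\to\infty$. Hence

$$\Theta\to-\frac\pi2\Big(1+\frac{r-1}a\Big)\in\Big(-\pi,-\frac\pi2\Big).$$

The real part of (10) is negative for large $\xi$, so $\phi$ is not c.n.d. when $\beta>1/2$.

If $\beta=1/2$, then $E$ is bounded but not integrable. For small $\epsilon>0$, the transform of $e^{\epsilon s}E(s)$ is (10) with $w=(1+\epsilon+i\xi)/(2a)$. As $\epsilon\downarrow0$, these functions converge boundedly to $E$, and their transforms converge locally uniformly on $\{\xi\ne0\}$. So (10) is the distributional transform of $E$ away from zero. The same application of Stirling's formula shows that its real part is eventually negative. Bochner's theorem again rules out positive definiteness. ∎

## Appendix C: Proof of Theorem 3

Each $g\in\mathcal F_{nn}$ satisfies $g(tx)=tg(x)$ for $t\in[0,1]$. Scaling the last layer shows that the class is closed under multiplication by numbers in $[-1,1]$.

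Choose $x_0$ with $U:=\sup_gg(x_0)\in(0,\infty)$. We have $h_\alpha(t)=t/2-t^2/(8\alpha)+O(t^3)$. After moving $x_0$ toward the origin, we may therefore assume

$$\frac t2-\frac{t^2}{4\alpha}\le h_\alpha(t)\le\frac t2-\frac{t^2}{16\alpha}\qquad(|t|\le U).$$

Identify $tx_0$ with $t\in[0,1]$. On this segment every logit has the form $t\mapsto wt$ with $|w|\le U$, and every $|w|<U$ occurs.

For $P,Q$ on the segment, put $m=\mathbb E_P[t]-\mathbb E_Q[t]$ and $S=\mathbb E_P[t^2]+\mathbb E_Q[t^2]$, and suppose $S>0$. Maximizing the two quadratic bounds over $w$ gives

$$\frac{\alpha m^2}{4S}\le d^\alpha_{\mathcal F_{nn}}(P,Q)\le\frac{\alpha m^2}{S},$$

where the lower bound holds whenever $\alpha|m|/S<U$.

Take

$$P_1=\delta_\epsilon,\qquad P_2=(1-\epsilon)\delta_0+\epsilon\delta_1,\qquad P_3=\delta_{\epsilon-\epsilon^3}.$$

For $(P_1,P_2)$ we have $m=0$. For $(P_2,P_3)$ we have $m=\epsilon^3$ and $S\ge\epsilon$. For $(P_1,P_3)$ we have $m=\epsilon^3$ and $\epsilon^2\le S\le2\epsilon^2$. So for small $\epsilon$,

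$$d^\alpha_{\mathcal F_{nn}}(P_1,P_2)=0,\qquad d^\alpha_{\mathcal F_{nn}}(P_2,P_3)\le\alpha\epsilon^5,\qquad d^\alpha_{\mathcal F_{nn}}(P_1,P_3)\ge\frac{\alpha\epsilon^4}8.$$

Taking also $\epsilon<1/(8C)$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Write $h=h_\alpha$, $c=1-1/\alpha$ and $d=d^\alpha_{\mathcal F}$. Let $\phi$ be (2) with $\alpha_D=\alpha_G=\alpha$. By (1), for $p,q>0$,

$$\phi(p,q)=\max_{t\in\mathbb R}\,[\,p\,h(t)+q\,h(-t)\,],\tag{11}$$

and the maximum is attained at $t=\alpha\log(p/q)$.

For $\lambda\in(0,1)$, put $\lambda_1=\lambda^{1/\kappa-1}$ and $\lambda_2=(1-\lambda)^{1/\kappa-1}$. Elementary minimization gives, for $x,y\ge0$,

$$\inf_{\lambda\in(0,1)}\Big(\frac x{\lambda_1}+\frac y{\lambda_2}\Big)=(x^\kappa+y^\kappa)^{1/\kappa}.\tag{12}$$

The theorem of Österreicher and Vajda [6] states that $\Delta^\kappa$ is a metric when $\alpha_D=\alpha_G=\alpha$. By (4) and (12), it follows that

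$$\phi(p,v)\le\frac{\phi(p,q)}{\lambda_1}+\frac{\phi(q,v)}{\lambda_2}\qquad(p,q,v>0).\tag{13}$$

**Claim.** *For each $\lambda\in(0,1)$ there are $\tau_1,\tau_2\in\mathcal T$ such that, for all $t\in\mathbb R$,*

$$h(t)\le\frac{h(\tau_1(t))}{\lambda_1},\qquad0\le\frac{h(-\tau_1(t))}{\lambda_1}+\frac{h(\tau_2(t))}{\lambda_2},\qquad h(-t)\le\frac{h(-\tau_2(t))}{\lambda_2}.\tag{14}$$

*Proof.* It suffices to construct nondecreasing 1-Lipschitz maps on $[0,\infty)$ that vanish at zero and satisfy (14) there. Indeed, let $(\tilde\tau_1,\tilde\tau_2)$ be the pair constructed for $1-\lambda$. Setting $\tau_1(-t)=-\tilde\tau_2(t)$ and $\tau_2(-t)=-\tilde\tau_1(t)$ then gives (14) on the negative half-line.

For $t\ge0$, define $\tau_1(t)$ and $u(t)$ in $[0,t]$ by

$$h(\tau_1(t))=\lambda_1h(t),\qquad h(-u(t))=\lambda_2h(-t).$$

Both maps are smooth and increasing. Apply (11) and (13) with $p=e^{\tau_1/\alpha}$, $q=1$ and $v=e^{-u/\alpha}$:

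$$p\,h(t)+v\,h(-t)\le\phi(p,v)\le\frac{p\,h(\tau_1)+h(-\tau_1)}{\lambda_1}+\frac{h(u)+v\,h(-u)}{\lambda_2}.$$

The terms containing $p$ and $v$ cancel, leaving

$$0\le\frac{h(-\tau_1)}{\lambda_1}+\frac{h(u)}{\lambda_2}.\tag{15}$$

Thus $(\tau_1,u)$ satisfies (14).

To control slopes, let $H=h'\circ h^{-1}>0$. Since $h'(t)=(2\sigma(t))^c\sigma(-t)$,

$$H'(h(t))=\frac{h''(t)}{h'(t)}=c-(1+c)\sigma(t).$$

So $H$ is concave if $\alpha\ge1/2$. It is convex and decreasing if $\alpha<1/2$.

**Case 1: $\alpha\ge1/2$.** For $y$ in the range of $h$, concavity and $H(0)>0$ give $H(\lambda_jy)\ge\lambda_jH(y)$. The map $t\mapsto h^{-1}(\lambda_jh(t))$ has derivative $\lambda_jH(y)/H(\lambda_jy)$, where $y=h(t)$. This is at most one on all of $\mathbb R$. Hence $\tau_1$ and $u$ are 1-Lipschitz, and we take $\tau_2=u$.

**Case 2: $\alpha<1/2$.** Since $H$ is decreasing, $\tau_1'\le\lambda_1$ on $[0,\infty)$. The argument of Case 1 no longer applies to $u$, so we use the smallest map that the middle inequality of (14) allows.

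Let $y_\infty=h(\infty)$ and $\Psi(y)=-h(-h^{-1}(y))$. By (1), $\Psi'(h(t))=e^{t/\alpha}$, so $\Psi$ is increasing and convex. The same holds for

$$J(y)=\frac{\lambda_2}{\lambda_1}\Psi(\lambda_1y),\qquad0\le y\le y_\infty.$$

Inequality (15) says that $J(h(t))\le h(u(t))$. Since $u(t)\le t$, we get $J(y)\le y$ on $[0,y_\infty)$, and also at $y_\infty$ by continuity.

Set $\tau_2=h^{-1}\circ J\circ h$. This map is increasing and vanishes at zero. The middle inequality of (14) holds with equality, and the last holds because $\tau_2\le u$. For $y=h(t)$,

$$J'(y)\le\frac{J(y_\infty)-J(y)}{y_\infty-y}\le\frac{y_\infty-J(y)}{y_\infty-y}\le\frac{H(J(y))}{H(y)}.$$

The first inequality is convexity of $J$. The last uses $J(y)\le y$, convexity of $H$, and the fact that $H$ tends to zero at $y_\infty$. Therefore $\tau_2'(t)=J'(y)H(y)/H(J(y))\le1$, which proves the claim.

**Triangle inequality.** Let $g\in\mathcal F$ and put $t=g(x)$ in (14). Integrate the three inequalities against $P_1$, $P_2$ and $P_3$, respectively, and add them:

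$$\begin{aligned}\bar V_\alpha(P_1,P_3;g)&\le\frac{\bar V_\alpha(P_1,P_2;\tau_1\circ g)}{\lambda_1}+\frac{\bar V_\alpha(P_2,P_3;\tau_2\circ g)}{\lambda_2}\\&\le\frac{d(P_1,P_2)}{\lambda_1}+\frac{d(P_2,P_3)}{\lambda_2}.\end{aligned}$$

Taking the supremum over $g$ and applying (12) gives

$$d(P_1,P_3)^\kappa\le d(P_1,P_2)^\kappa+d(P_2,P_3)^\kappa.$$

**Remaining axioms.** Since $h$ is bounded above, $d$ is finite. The maps $t\mapsto0$ and $t\mapsto-t$ belong to $\mathcal T$, so $d$ is nonnegative and symmetric. By (11), $h(t)+h(-t)\le\phi(1,1)=0$, so $d(P,P)=0$.

If $\mathbb E_P[g]\ne\mathbb E_Q[g]$ for some $g\in\mathcal F$, then

$$\bar V_\alpha(P,Q;\epsilon g)=\frac\epsilon2\big(\mathbb E_P[g]-\mathbb E_Q[g]\big)+O(\epsilon^2)$$

is positive for a small $\epsilon$ of the appropriate sign. Hence $d(P,Q)>0$.

**Sharpness.** Take $\mathcal F$ to be all bounded measurable functions, and suppose $d^k$ satisfies the triangle inequality. By (11) and (4), so does $\phi^k$ on $(0,\infty)$, and by continuity on $[0,\infty)$.

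Dividing $[1,2]$ into $n$ equal steps gives $0<\phi(1,2)^k=O(n^{1-2k})$, so $k\le1/2$. By (5), $\phi(1,0)^k-\phi(1,\epsilon)^k$ is at least a positive multiple of $\epsilon^\alpha$ for small $\epsilon$. By the triangle inequality it is at most $\phi(\epsilon,0)^k=\epsilon^k\phi(1,0)^k$. Hence $k\le\alpha$, and so $k\le\kappa$. ∎
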